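# Piecewise Effective Capacity as a Density: Uniform Queue-Length Bounds for Monotone Buffer-Aware Scheduling with Bounded Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under buffer-aware scheduling, a link has a different quality-of-service (QoS) exponent $\theta(q)$ at each queue length $q$. Li and Chen chain these exponents to approximate the tail of the queue. We ask how much of the stationary distribution the exponents determine. Suppose that the link is stable and nondegenerate, that service is nondecreasing in the queue length, and that the one-slot change of the queue lies in a fixed interval of length $D$. For i.i.d. arrivals and fading, we prove that every stationary quantile lies within $D$ of the same quantile of the density proportional to $\exp(-\int^q\theta)$. The bound is attained, and it does not depend on the load, the fading law, the scheduling thresholds, or the target probability. Under finite-state Markov modulation with positive transition probabilities, it holds with $D$ replaced by $(6R-4)D$, where $R$ is the largest cross-ratio of the transition matrix. Growth of order $\sqrt R$ is unavoidable, and monotonicity cannot be dropped. If the same exponential is read as a tail instead of a density, it can be off by arbitrarily many packets even when $D=2$. We apply the result to rate-capped Lyapunov-drift scheduling.

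**Index Terms.** Buffer-aware scheduling, effective capacity, queue-length violation probability, stochastic ordering, Markov-modulated fading.

## I. Introduction

A low-latency link is often specified by a backlog level and a very small probability of exceeding it. When the transmitter ignores its buffer, this queue-length violation probability (QVP) is governed by one number, the QoS exponent at which effective bandwidth (EB) equals effective capacity (EC) [2], [3]. Power-efficient transmitters, however, serve faster when the backlog is larger [4], [5]. One exponent then no longer describes the queue.

### A. Motivation and Limitations of Existing Methods

Li and Chen [1] proposed a two-part method for such links. In a small-queue-length (SQL) regime $[0,\alpha]$, they solve a truncated Markov chain. In the remaining large-queue-length (LQL) regime, they compute one exponent for each segment of the policy and continue the QVP $\varepsilon$ by

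$$
\varepsilon_{\rm pw}(y)=\varepsilon(\alpha)\exp\Big(-\int_\alpha^y\theta(r)\,dr\Big),\qquad y\ge\alpha. \tag{1}
$$

Here we have given their rule the exact starting value $\varepsilon(\alpha)$. The error theorems of [1] concern the censored chain under an assumed form of the tail. The step (1) is supported there by simulation.

This raises a question: *how accurately does the function $\theta(\cdot)$, by itself, determine the queue-length distribution?* There are two reasons to expect a poor answer. First, each threshold creates a boundary effect, and these effects could accumulate. Second, making the queue linger at some levels changes its stationary distribution without changing any exponent.

Earlier results address parts of the question.

- For queue-independent service, two-sided exponential bounds are classical [6], including under Markov modulation [7].
- The closest work is that of Asmussen and Nielsen [8]. For a compound Poisson risk process with nondecreasing premium rate, they bound the ruin probability from above by the exponential of minus the integrated local exponent. They show that this bound is logarithmically accurate in a slowly varying limit.
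- Exact tail asymptotics are available for chains whose increments converge as the state grows [9, Ch. 8].
- Continuous approximations designed to retain the large-deviation exponent appear in statistical physics [10].
- Stein's method gives relative-error bounds over moderate-deviation ranges for the Erlang-C queue [11]. For queues with abandonment, it gives Wasserstein-$p$ bounds that grow with $p$ [12].
- For wireless links, [5] bounds stationary probabilities under monotone policies in order to study mean delay, and [13] studies which tail decay rates are achievable.

We know of no earlier two-sided bound whose error, measured in packets, is uniform over monotone policies and over all probability levels.

### B. Our Approach and Contributions

We use the exponential in (1) as a *density*, and we extend it to the levels where $\theta$ is negative. The results below assume bounded arrivals and service, and the stability and nondegeneracy condition of Section II-B.

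- For a monotone policy with i.i.d. inputs, every quantile of this density is within $D=S_{\max}+a_{\max}-a_{\min}$ of the true quantile (Theorem 1). Here $S_{\max}$ is the service cap and $[a_{\min},a_{\max}]$ is the range of the arrivals. One formula thus covers the SQL and LQL regimes.
- For a monotone policy with finite-state Markov-modulated inputs and a positive transition matrix, the error is at most $(6R-4)D$ (Theorem 2).
- The constant in Theorem 1 is sharp, and no rule based on $\theta(\cdot)$ and $D$ can guarantee an error below $D/2-1$. Monotonicity and a dependence on $R$ are both necessary (Theorem 3).
- The rule (1) has no comparable guarantee. We identify the factor it omits and show that its error is unbounded at $D=2$ (Remark 2 and Theorem 4).

The proofs adapt three known ideas. Viewing the QVP through a dual process comes from Siegmund [14]. Comparing a function with an exponential through its local curvature is Pratt's comparison of risk aversion [15], as used in [16]. Controlling a positive matrix by its cross-ratios comes from Birkhoff [17].

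### C. Paper Organization and Notation

Section II gives the model, and Section III gives the main results. Section IV treats Lyapunov-drift scheduling. Section V solves an example exactly, and Section VI concludes. Longer proofs are in the appendices.

*Notation:* $x^+=\max\{x,0\}$. At $t=0$, the expression $t^{-1}\ln\mathbb E\{e^{tY}\}$ means $\mathbb E\{Y\}$. Inequalities between functions are pointwise.

## II. System Model

### A. Physical and Link Layer Model

We use the slotted link of [1]. With channel coefficient $h[n]$ and arrivals $a[n]\in[a_{\min},a_{\max}]$, the queue evolves as

$$
q[n+1]=q[n]-s(q[n],h[n])+a[n+1],
$$

where the measurable policy $s$ satisfies $0\le s(q,h)\le\min\{q,S_{\max}\}$.

We set $s(r,h)=0$ for $r<0$. If the queue is integer-valued, we set $s(r,h)=s(\lfloor r\rfloor,h)$ for real $r$. Let $\omega[n]$ collect $h[n]$, $a[n+1]$ and any randomization used by the scheduler. With $X_r(\omega)=a-s(r,h)$, the recursion becomes

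$$
q[n+1]=q[n]+X_{q[n]}(\omega[n]). \tag{2}
$$

We consider two input models.

1. *I.i.d. inputs:* the $\omega[n]$ are i.i.d. with an arbitrary law.
2. *Markov-modulated inputs:* $Z[n]$ is a stationary finite-state Markov chain whose transition probabilities $P(z,z')$ are all positive. Given this chain, the $\omega[n]$ are independent with laws $G_{Z[n]}$.

The first model is the one-state case of the second. We measure the memory of the inputs by

$$
R=\max_{i,j,k,l}\frac{P(i,k)P(j,l)}{P(i,l)P(j,k)}\ge1 .
$$

Throughout, the Markov chain $(q[n],Z[n])$ is in a stationary distribution, which need not be unique. We write $Q$ for the stationary queue length and $\varepsilon(y)=\Pr\{Q>y\}$ for the QVP.

### B. Buffer-Aware Scheduling Policy

The proofs apply to any recursion (2) on the real line with the following properties.

- **(A1) Bounded rates.** $-D_-\le X_r\le D_+$ for all $r$. We put $D=D_++D_-$.
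- **(A2) Monotonicity.** $X_r(\omega)$ is nonincreasing in $r$ for every $\omega$.
- **(A3) Stability and nondegeneracy.** $\mathbb E\{X_r\}$ is positive for some $r$ and negative for some $r$. No $X_r$ is almost surely zero.

For the link, (A1) holds with $D_+=a_{\max}$ and $D_-=S_{\max}-a_{\min}$. Condition (A2) says that, in the same channel state, a longer queue never receives less service. The first part of (A3) says that the arrival rate is positive and is exceeded by the mean service at some level. It implies $D_\pm>0$.

The policy may have infinitely many thresholds, and its service may jump by several packets at a threshold. In particular, the chain need not be stochastically monotone.

### C. Local QoS Exponents

Hold the policy at level $r$, and define

$$
\Sigma_N(r)=\sum_{n=0}^{N-1}X_r(\omega[n]),\qquad
\Gamma_r(t)=\lim_{N\to\infty}\frac1{Nt}\ln\mathbb E\{e^{t\Sigma_N(r)}\}.
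$$

When arrivals and fading are independent, $\Gamma_r(t)={\rm EB}(t)-{\rm EC}_r(t)$. In general, $e^{t\Gamma_r(t)}$ is the Perron root of the matrix

$$
A_{r,t}(z,z')=P(z,z')\int e^{tX_r}\,dG_z. \tag{3}
$$

Thus $\Gamma_r$ is real analytic. It is nondecreasing by Jensen's inequality.

Suppose that $X_r$ takes both signs with positive probability. Then the largest diagonal entry of (3) diverges as $t\to\pm\infty$. Hence $\Gamma_r$ takes both signs and has exactly one zero.

**Definition 1 (Exponent profile).** If $X_r$ takes both signs, $\theta(r)$ is the zero of $\Gamma_r$. We set $\theta(r)=-\infty$ if $X_r\ge0$ almost surely, and $\theta(r)=+\infty$ if $X_r\le0$ almost surely.

By (A2), $\theta$ is nondecreasing. Its sign is that of $-\mathbb E\{X_r\}$. Put

$$
\ell=\inf\{r:\theta(r)>-\infty\},\qquad m=\sup\{r:\theta(r)<+\infty\}.
$$

**Definition 2 (EC density).** If $\ell<m$, let $\hat Q$ have density

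$$
\rho(x)\propto\exp\Big(-\int_{x_0}^x\theta(r)\,dr\Big),\qquad \ell<x<m, \tag{4}
$$

with $\rho=0$ elsewhere. The point $x_0\in(\ell,m)$ is arbitrary. If $\ell=m$, let $\hat Q=\ell$. Write $\hat\varepsilon(y)=\Pr\{\hat Q>y\}$.

The function in (4) is log-concave, and it is integrable by (A3). For an integer-valued queue with $K$ scheduling thresholds, it has at most $K+S_{\max}+1$ exponential pieces. Each piece requires one scalar root.

## III. A Uniform Characterization of the Queue-Length Distribution

We first show that the true QVP satisfies a linear inequality and that a shift of $\hat\varepsilon$ satisfies the reverse inequality. We then treat correlated inputs and discuss sharpness. Conditions (A1)–(A3) are assumed unless stated otherwise.

### A. Independent Arrivals and Fading

The three lemmas of this subsection hold for both input models. Put $\varepsilon(y,z)=\Pr\{q[n]>y\mid Z[n]=z\}$. For an integer $N\ge1$, define

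$$
(\mathcal L_Nu)(y,z)=\mathbb E\big\{u\big(y-\Sigma_N(y-ND_+),\,Z[0]\big)\,\big|\,Z[N]=z\big\}.
$$

**Lemma 1.** $\varepsilon(y,z)\le(\mathcal L_N\varepsilon)(y,z)$ for all $y$ and $z$.

*Proof.* Let $r=y-ND_+$. If $q[N]>y$, then (A1) gives $q[n]>r$ for $0\le n<N$. By (A2),

$$
q[0]+\Sigma_N(r)\ge q[N]>y .
$$

Given $Z[0]$, the variable $q[0]$ is independent of $(\Sigma_N(r),Z[N])$. Taking probabilities conditional on $Z[N]=z$ proves the claim. ∎

The next lemma is a maximum principle for $\mathcal L_N$.

**Lemma 2.** Let $u(y,z)\in[0,1]$ be nonincreasing in $y$, with $\mathcal L_Nu\le u$. Suppose that $u(y,z)\ge\hat\varepsilon(y-c)$ for all $y,z$ and some constant $c>ND_+$. Then $\varepsilon(y,z)\le u(y,z)$ for all $y,z$.

*Proof.* Put $g=\varepsilon-u$, so that $g\le\mathcal L_Ng$ by Lemma 1. Suppose that $M=\sup g>0$.

Choose $y_0$ such that $g(y,z)\le M/2$ for $y<y_0$ and such that $r_0=y_0-ND_+>\ell$. If $\ell$ is finite, $y_0=\ell+c$ works, because $u=1$ below it. If $\ell=-\infty$, any sufficiently negative $y_0$ works.

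Since $\theta(r_0)>-\infty$, the variable $X_{r_0}$ is negative with positive probability in some state. The modulating chain can stay in that state during slots $0,\dots,N-1$ and then move to any $z$. Hence there are $\xi,\kappa>0$ with

$$
\Pr\{\Sigma_N(r_0)\le-\xi\mid Z[N]=z\}\ge\kappa\quad\text{for all }z.
$$

By (A2), the same holds at every level $r\ge r_0$.

Let $M(x)=\sup\{g(y,z):y\ge x,\ z\text{ arbitrary}\}$. The inequality $g\le\mathcal L_Ng$ gives

$$
M(x)\le(1-\kappa)M+\kappa M(x+\xi),\qquad x\ge y_0 .
$$

Since $M(y_0)=M$, induction yields $M(y_0+j\xi)=M$ for all $j\ge0$. This contradicts $M(x)\le\max_z\varepsilon(x,z)\to0$. ∎

The third lemma compares $\hat\varepsilon$ with a single exponential, regardless of how many thresholds a step crosses.

**Lemma 3.** Let $w<r$, and let $Y$ be a bounded random variable with $w-Y\le r$. Then

$$
\mathbb E\{\hat\varepsilon(w-Y)\}\le\hat\varepsilon(w)
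$$

in each of the following cases:

1. $\theta(r)=-\infty$;
2. $\theta(r)=+\infty$ and $Y\le0$ almost surely;
3. $t=\theta(r)$ is finite and $t^{-1}\ln\mathbb E\{e^{tY}\}\le0$.

*Proof.* If $w<\ell$, the right side equals one. This covers case 1. Case 2 holds because $\hat\varepsilon$ is nonincreasing.

In case 3 we may assume $\ell\le w<r\le m$, so $\rho$ exists. Since $\theta\le t$ to the left of $r$, the function $\rho(x)e^{tx}$ is nondecreasing on $(-\infty,r)$. Thus $\rho(w-v)\le\rho(w)e^{tv}$ for $v\ge0$, and the reverse inequality holds for $w-r<v\le0$. For either sign of $Y$, it follows that

$$
\hat\varepsilon(w-Y)-\hat\varepsilon(w)=\int_0^Y\rho(w-v)\,dv\le\rho(w)\,\frac{e^{tY}-1}{t},
$$

where the fraction means $Y$ if $t=0$. The expectation of the right side is nonpositive by assumption. ∎

**Theorem 1.** For i.i.d. inputs satisfying (A1)–(A3),

$$
\hat\varepsilon(y+D)\le\varepsilon(y)\le\hat\varepsilon(y-D)\qquad\text{for all }y\in\mathbb R. \tag{5}
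$$

*Proof.* Take $N=1$ and $u(y)=\hat\varepsilon(y-D)$. For a given $y$, put

$$
r=y-D_+,\qquad w=r-D_-,\qquad Y=X_r .
$$

Then $w<r$ and $w-Y\le r$. By Definition 1, one of the three cases of Lemma 3 applies. Hence $\mathcal L_1u\le u$, and Lemma 2 with $c=D$ gives the upper bound.

For the lower bound, consider $-q[n]$. It obeys (2) with increments $-X_{-r}$, which satisfy (A1)–(A3) with $D_+$ and $D_-$ exchanged. Its profile is $-\theta(-r)$, so Definition 2 assigns it the variable $-\hat Q$. The upper bound for this process reads

$$
\Pr\{Q\ge x\}\ge\Pr\{\hat Q\ge x+D\}\quad\text{for all }x.
$$

Letting $x\downarrow y$ completes the proof. ∎

### B. Markov-Modulated Arrivals and Fading

With correlated inputs, the QVP depends on the modulating state through a Perron vector. This vector changes at every threshold, so matching the segments one at a time would produce an error that grows with their number.

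We show that the change of the Perron vector across a range of levels is controlled by the extra decay that monotonicity provides over the same range. Fewer than $2R$ slots of this decay compensate for the change, whatever the size of the exponents.

**Theorem 2.** For Markov-modulated inputs with a finite positive transition matrix, under (A1)–(A3),

$$
\hat\varepsilon\big(y+(6R-4)D\big)\le\varepsilon(y)\le\hat\varepsilon\big(y-(6R-4)D\big)\qquad\text{for all }y\in\mathbb R. \tag{6}
$$

*Proof.* See Appendix A. ∎

### C. Discussion on Buffer Dimensioning and Sharpness

For a target $p\in(0,1)$, let $q^*(p)=\inf\{y:\varepsilon(y)\le p\}$ be the smallest level that meets it. Define $\hat q^*(p)$ from $\hat\varepsilon$ in the same way.

**Corollary 1.** Let $\Delta=D$ under Theorem 1, and $\Delta=(6R-4)D$ under Theorem 2.

1. $|q^*(p)-\hat q^*(p)|\le\Delta$ for every $p\in(0,1)$.
2. $Q$ and $\hat Q$ can be coupled so that $|Q-\hat Q|\le\Delta$ almost surely. The same holds for the maxima of any number of independent copies.
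3. If $\theta_\infty=\sup_r\theta(r)$ is finite, then $|\ln\varepsilon(y)-\ln\hat\varepsilon(y)|\le\Delta\theta_\infty$ for all $y$.

*Proof.* Part 1 follows by inverting (5) or (6). For part 2, evaluate both quantile functions at the same uniform variable, independently for each copy.

For part 3, we have $\rho(y+v)\ge\rho(y)e^{-\theta_\infty v}$ for $v\ge0$. So the hazard rate $\eta=\rho/\hat\varepsilon$ is at most $\theta_\infty$. Therefore $\ln\hat\varepsilon$ is $\theta_\infty$-Lipschitz. ∎

*Remark 1.* Part 2 gives the mean and the standard deviation of $Q$ to within $\Delta$. It also approximates the largest of many independent queues without the extreme-value curve fitting proposed in [1].

*Remark 2.* For $\ell<\alpha\le y<m$, Definition 2 gives

$$
\hat\varepsilon(y)=\frac{\eta(\alpha)}{\eta(y)}\;\hat\varepsilon(\alpha)\exp\Big(-\int_\alpha^y\theta(r)\,dr\Big).
$$

The rule (1) omits the factor $\eta(\alpha)/\eta(y)$. This factor equals one if the exponent is constant beyond $\alpha$. It can be small when the exponent grows by a large ratio.

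The next theorem shows which features of the bounds are necessary.

**Theorem 3.**

1. There is an i.i.d. link satisfying (A1)–(A3), with $D=2$, for which the lower bound in (5) is an equality at every integer $y\ge0$.
2. For every integer $D\ge3$, there are two i.i.d. links satisfying (A1)–(A3), with the same $D$ and the same profile, whose quantiles differ by $D-2$. Hence no rule based only on $\theta(\cdot)$ and $D$ can guarantee a quantile error below $D/2-1$. Also, neither shift in (5) can be replaced by $cD$ with a constant $c<1$.
3. Without (A2), the quantile error is unbounded for i.i.d. links with $D=2$. This holds even when the profile and the mean service are both nondecreasing.
4. For every $R\ge1$, there is a two-state link covered by Theorem 2 whose quantile error is at least $\sqrt R\,D/4$.

*Proof.* See Appendix B. ∎

## IV. Applying the Bounds to Lyapunov-Drift-Based Scheduling

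The case study of [1] has constant arrivals $\lambda$ and uses water-filling with a water level that grows with the backlog. We take packet-level control and i.i.d. fading. We also retain the cap $S_{\max}$ from the general model of [1], although the case study there omits it. For $q\ge0$, the policy is

$$
s(q,h)=\min\Big\{\lfloor q\rfloor,\ \Big\lfloor\beta\Big(\log_2\frac{|h|^2}{\psi(q)}\Big)^{+}\Big\rfloor,\ S_{\max}\Big\},\qquad
\psi(q)=\frac{v}{\delta\lfloor q/\delta\rfloor+\lambda}. \tag{7}
$$

Here $\beta$ is the number of channel uses per slot divided by the packet size in bits, $\delta$ is the scheduling granularity, and $v$ is proportional to the Lyapunov parameter. We take integers $1\le\lambda<S_{\max}$ and assume that $|h|^2$ has a positive density on $(0,\infty)$.

Since $\psi$ is nonincreasing, (A2) holds. Outage has positive probability at every level, and the mean service tends to $S_{\max}$, so (A3) holds. Corollary 1 therefore gives

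$$
|q^*(p)-\hat q^*(p)|\le S_{\max}
$$

for all $v$, $\delta$, $\beta$ and $p$. This includes large $v$, for which the queue drifts upward over a long initial range and the exponents there are negative.

For one arrival per slot, as in the experiments of [1], we obtain an explicit dimensioning rule.

**Corollary 2.** In (7), let $\lambda=1$, let $|h|^2$ be exponential with unit mean, and fix the other parameters. Put $\chi=2^{1/\beta}v$, and let $y_p>e\chi$ solve

$$
y_p\ln\frac{y_p}{e\chi}=\ln\frac1p .
$$

Then $q^*(p)=y_p+O(1)$ as $p\to0$.

*Proof.* See Appendix C. ∎

## V. Exact and Numerical Results

We compare (1) and (4) on a link that can be solved exactly. One packet arrives per slot. The transmitter sends nothing if the channel gain is below a cutoff, and otherwise sends $\min\{q,2\}$ packets. Thus $D=2$.

The cutoff is lowered at an integer threshold $\zeta\ge3$. The outage probability is $1/(1+e^{t_1})$ for $q<\zeta$ and $1/(1+e^{t_2})$ for $q\ge\zeta$, where $0<t_1\le t_2$. The profile is then $-\infty$ below $2$, equals $t_1$ on $[2,\zeta)$, and equals $t_2$ on $[\zeta,\infty)$.

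Put $c_i=\coth(t_i/2)$ and

$$
J(x)=\exp\big(-t_1\min\{x,\zeta-1\}-t_2(x-\zeta+1)^+\big).
$$

The weights $J(x-1)+J(x)$, $x\ge1$, satisfy detailed balance, since both flows between $x$ and $x+1$ equal $J(x)$. Summing them gives, for integer $y$ and one normalizing constant $C$,

$$
C\,\varepsilon(y)=
\begin{cases}
c_1\big(J(y)-J(\zeta-1)\big)+c_2J(\zeta-1), & 0\le y\le\zeta-1,\\
c_2J(y), & y\ge\zeta-1 .
\end{cases} \tag{8}
$$

**Theorem 4.** Fix an integer $\alpha\ge2$. In this link, take $t_1=k^{-2}$, $t_2=k^{-1}$ and $\zeta=\alpha+1+k^2$. As the integer $k\to\infty$, the rule (1) overestimates the QVP at every integer $y\ge\zeta$ by the factor $(1-e^{-1}+o(1))k$. It overestimates $q^*(p)$ by $(1+o(1))k\ln k$ packets for every $p\le\varepsilon(\zeta)$.

*Proof.* Let $\tau=e^{-t_1(\zeta-1-\alpha)}$. By (1) and (8),

$$
\frac{\varepsilon_{\rm pw}(y)}{\varepsilon(y)}=e^{t_2-t_1}\Big((1-\tau)\frac{c_1}{c_2}+\tau\Big)
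$$

for integers $y\ge\zeta$. Here $\tau=e^{-1}$ and $c_1/c_2\sim k$, which proves the first claim. Beyond $\zeta$, both tails decay at rate $1/k$. Their quantiles therefore differ by $k$ times the logarithm of this ratio, up to one packet. ∎

Table I evaluates the closed forms for $t_1=0.01$, $t_2=0.2$, $\zeta=301$ and $\alpha=100$. Beyond $\zeta$, the rule (1) is too large by a factor of about $21$. The EC density stays within two packets, as Theorem 1 requires.

**Table I. Queue-length level needed for a target QVP**

| Target $p$ | Exact (8) | EC density (4) | Tail rule (1) |
|---|---|---|---|
| $0.5$ | 65 | 66.6 | not applicable |
| $10^{-2}$ | 287 | 288.0 | 308.5 |
| $10^{-3}$ | 305 | 305.9 | 320.0 |
| $10^{-6}$ | 340 | 340.4 | 354.6 |
| $10^{-9}$ | 374 | 374.9 | 389.1 |

## VI. Conclusion

For stable, nondegenerate monotone scheduling with bounded rates, the local QoS exponents determine every stationary quantile up to a fixed number of packets. With i.i.d. inputs, the sharp bound is the range $D$ of one slot's change in the queue. With a finite positive modulating matrix, the bound is $(6R-4)D$.

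We have not determined the optimal dependence on $R$, which lies between the orders $\sqrt R$ and $R$. Unbounded rates and modulating chains with forbidden transitions are not covered.

## Appendix A: Proof of Theorem 2

### A. A Comparison Across Modulating States

Let $\varpi$ be the stationary law of $Z[n]$. The law of $(Z[0],\omega[0])$ given $Z[1]=z$ is

$$
\nu_z(z',d\omega)=\frac{\varpi(z')P(z',z)}{\varpi(z)}\,G_{z'}(d\omega).
$$

For a bounded function $\phi(z',\omega)$ and real $t$, define

$$
(\mathcal M_t\phi)(z)=\frac1t\ln\int e^{t\phi}\,d\nu_z .
$$

This operator is monotone and commutes with adding constants.

Let $\mathcal C$ be the set of functions $f$ such that $0\le f(z)\le Rf(\tilde z)$ for all $z,\tilde z$. It is a closed convex cone.

**Lemma 4.** If $\phi_1\ge\phi_0$ almost surely, then $\mathcal M_t\phi_1-\mathcal M_t\phi_0\in\mathcal C$. If $t'\ge t$, then $\mathcal M_{t'}\phi-\mathcal M_t\phi\in\mathcal C$.

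*Proof.* For bounded $H$, let $\nu_z^H$ be the probability measure proportional to $e^H\nu_z$. The density $d\nu_z^H/d\nu_{\tilde z}^H$ is a constant multiple of $P(z',z)/P(z',\tilde z)$. Its minimum is at most one, and its maximum is at most $R$ times its minimum. Hence $\nu_z^H\le R\,\nu_{\tilde z}^H$.

Consequently, the $\nu_z^H$-mean of a nonnegative function belongs to $\mathcal C$ as a function of $z$. So does the $\nu_z^H$-variance of any bounded $\phi$, because it equals $\min_c\int(\phi-c)^2d\nu_z^H$.

With $\phi_x=\phi_0+x(\phi_1-\phi_0)$, differentiation in $x$ gives

$$
(\mathcal M_t\phi_1-\mathcal M_t\phi_0)(z)=\int_0^1\!\!\int(\phi_1-\phi_0)\,d\nu_z^{t\phi_x}\,dx .
$$

This proves the first claim. The identity holds without any ordering of $\phi_0$ and $\phi_1$. Taking $\phi_0=0$ and $\phi_1=\phi$, and differentiating in $t$, gives

$$
\frac{\partial}{\partial t}(\mathcal M_t\phi)(z)=\int_0^1x\,{\rm Var}_{\nu_z^{tx\phi}}(\phi)\,dx .
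$$

The right side belongs to $\mathcal C$. Integrating over $[t,t']$ proves the second claim. ∎

### B. Analysis of the Perron Vectors

For every $r$ and every finite $t$, there is a function $b$ of the modulating state with

$$
\mathcal M_t(X_r+b)=b+\Gamma_r(t),\qquad \max_z b(z)=0. \tag{9}
$$

Indeed, for $t\ne0$ take $b$ such that $\varpi e^{tb}$ is a left Perron vector of (3). For $t=0$, (9) is Poisson's equation for the reversed modulating chain.

When $\theta(r)$ is finite, let $b_r$ be this function at $t=\theta(r)$, so that $\mathcal M_{\theta(r)}(X_r+b_r)=b_r$. Otherwise let $b_r=0$. Set

$$
N=\lfloor2R-1\rfloor,\qquad B=(R-1)\min\{D_+,D_-\}.
$$

**Lemma 5.** $-B\le b_r\le0$ for every $r$.

*Proof.* We may assume that $t=\theta(r)$ is finite. Let $B_r=-\min b_r$. Then

$$
-D_--B_r\le X_r+b_r\le D_+ .
$$

Apply Lemma 4 to each of these two inequalities. It shows that $D_+-b_r$ and $b_r+B_r+D_-$ belong to $\mathcal C$. Comparing the maximum and minimum of each gives $D_\pm+B_r\le RD_\pm$. ∎

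The next lemma is the reason the number of thresholds does not enter (6).

**Lemma 6.** Let $r_1<r_2$, and suppose that $t=\theta(r_1)$ is finite. Put $\bar b(z)=\sup_{r\in[r_1,r_2]}b_r(z)$. Then, for every $r\in[r_1,r_2]$ and every $z$,

$$
\frac1t\ln\mathbb E\big\{e^{t(\Sigma_N(r_2)+\bar b(Z[0]))}\,\big|\,Z[N]=z\big\}\le b_r(z). \tag{10}
$$

*Proof.* Let $\mathcal Tb=\mathcal M_t(X_{r_2}+b)$. By the Markov property, the left side of (10) is $(\mathcal T^N\bar b)(z)$. By (9), there are $b^*$ and $\gamma$ with $\mathcal Tb^*=b^*-\gamma$ and $\max b^*=0$.

Fix $r\in[r_1,r_2]$. We first show that $b_r-\mathcal Tb_r\in\mathcal C$. If $\theta(r)$ is finite, then

$$
\begin{aligned}
b_r-\mathcal Tb_r={}&\big[\mathcal M_{\theta(r)}(X_r+b_r)-\mathcal M_t(X_r+b_r)\big]\\
&+\big[\mathcal M_t(X_r+b_r)-\mathcal M_t(X_{r_2}+b_r)\big].
\end{aligned}
$$

Both brackets belong to $\mathcal C$ by Lemma 4, since $\theta(r)\ge t$ and $X_r\ge X_{r_2}$. If $\theta(r)=+\infty$, then $X_{r_2}\le0$ almost surely, and

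$$
b_r-\mathcal Tb_r=\mathcal M_t0-\mathcal M_tX_{r_2}\in\mathcal C .
$$

Now let $c=\min(b_r-b^*)$. Since $b_r\ge b^*+c$, Lemma 4 gives

$$
b_r-b^*-c+\gamma=[b_r-\mathcal Tb_r]+[\mathcal Tb_r-\mathcal T(b^*+c)]\in\mathcal C .
$$

The minimum of this function is $\gamma$. Therefore $\gamma\ge0$, and the values of $b_r-b^*$ lie in an interval of length $(R-1)\gamma$.

Both $b_r$ and $b^*$ have maximum zero, so their difference takes a nonnegative value and a nonpositive value. Hence

$$
|b_r-b^*|\le(R-1)\gamma\qquad\text{for all }r\in[r_1,r_2].
$$

In particular, $\bar b\le b^*+(R-1)\gamma$. Since $N\ge2R-2$, we conclude that

$$
\mathcal T^N\bar b\le b^*+(R-1-N)\gamma\le b_r+(2R-2-N)\gamma\le b_r . \qquad∎
$$

### C. Construction of the Bound

Put $W_\pm=(3R-2)D_\pm$ and $W=W_++W_-$. Then

$$
ND_\pm+B\le W_\pm,\qquad 2W=(6R-4)D. \tag{11}
$$

Call $w$ *admissible* for $(y,z)$ if $w+2W+b_{w+W}(z)\le y$. Define

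$$
u(y,z)=\inf\{\hat\varepsilon(w):w\text{ is admissible for }(y,z)\}.
$$

This function is nonincreasing in $y$. By Lemma 5, $w=y-2W$ is admissible, and every admissible $w$ is at most $y-2W+B$. Thus

$$
\hat\varepsilon(y-2W+B)\le u(y,z)\le\hat\varepsilon(y-2W). \tag{12}
$$

We claim that $\mathcal L_Nu\le u$. Fix $(y,z)$ and an admissible $w$. Let $r_1=w+W_-$ and $r_2=r_1+W$, and let $\bar b=\sup_{r\in[r_1,r_2]}b_r$. Conditionally on $Z[N]=z$, put

$$
Y=\Sigma_N(r_2)+\bar b(Z[0])-b_{w+W}(z),\qquad w'=w-Y .
$$

By Lemma 5 and (11), $-W_-\le Y\le W_+$. Therefore $w'\le r_1$, and both $w+W$ and $w'+W$ lie in $[r_1,r_2]$. Moreover,

$$
y-ND_+\ge w+2W-B-ND_+\ge w+2W-W_+=r_2 .
$$

Using in turn $b_{w'+W}\le\bar b$, the admissibility of $w$, and (A2), we obtain

$$
\begin{aligned}
w'+2W+b_{w'+W}(Z[0])&\le w+2W+b_{w+W}(z)-\Sigma_N(r_2)\\
&\le y-\Sigma_N(r_2)\\
&\le y-\Sigma_N(y-ND_+).
\end{aligned}
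$$

So $w'$ is admissible for $(y-\Sigma_N(y-ND_+),Z[0])$. It follows that

$$
(\mathcal L_Nu)(y,z)\le\mathbb E\{\hat\varepsilon(w-Y)\mid Z[N]=z\}. \tag{13}
$$

We now apply Lemma 3 at level $r_1$, under the conditional law.

- If $\theta(r_1)=-\infty$, case 1 applies.
- If $\theta(r_1)=+\infty$, then $b_r=0$ on $[r_1,r_2]$ and $Y=\Sigma_N(r_2)\le0$. Case 2 applies.
- If $\theta(r_1)$ is finite, Lemma 6 with $r=w+W$ gives case 3.

In all cases, the right side of (13) is at most $\hat\varepsilon(w)$. Taking the infimum over admissible $w$ proves the claim.

By (11), $2W-B>ND_+$. Lemma 2 and (12) therefore give $\varepsilon(y,z)\le\hat\varepsilon(y-2W)$. Averaging over $z$ proves the upper bound in (6). The reflection used for Theorem 1 leaves $P$, $R$ and $D$ unchanged, and it gives the lower bound. ∎

## Appendix B: Proof of Theorem 3

*Part 1.* Take $t_1=t_2=t$ in Section V. By (8), $\varepsilon(y)=e^{-ty}$ at integers $y\ge0$. The variable $\hat Q-2$ is exponential with rate $t$. Hence $\varepsilon(y)=\hat\varepsilon(y+2)$.

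*Part 2.* Let $\lambda\in\{1,D-1\}$ packets arrive in every slot. Serve $D$ packets if $q\ge D$, and none otherwise. For both values of $\lambda$, the profile is $-\infty$ below $D$ and $+\infty$ from $D$ onward. Thus $\hat Q=D$.

The recursion permutes $\{\lambda,\dots,\lambda+D-1\}$, acting as addition of $\lambda$ modulo $D$. The uniform law on this set is therefore stationary. The two laws are translates by $D-2$. The first charges the point $\hat Q-(D-1)$, and the second charges $\hat Q+(D-2)$. Letting $D\to\infty$ rules out a shift $cD$ with $c<1$ on either side of (5).

*Part 3.* Start from the link of part 1. Whenever $1\le q<3$, serve exactly one packet with probability $1-\kappa$, and follow the original rule with probability $\kappa\in(0,1)$.

This mixes $X_r$ with an atom at zero, so the profile is unchanged. The mean service remains nondecreasing. The stationary weights of states $1$ and $2$ are multiplied by $1/\kappa$, and the other weights are unchanged.

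For any fixed $t$ and small enough $\kappa$, we thus have $q^*(1/2)\le2$. On the other hand, $\hat q^*(1/2)=2+(\ln2)/t$. Let $t\to0$.

*Part 4.* Let one packet arrive per slot. Serve nothing in a bad state, and serve $\min\{q,2\}$ packets in a good state. The bad state is left with probability $2\sigma$ and the good state with probability $\sigma$, where $0<\sigma\le1/3$. Then $D=2$, and

$$
R=\frac{(1-\sigma)(1-2\sigma)}{2\sigma^2}
$$

takes every value in $[1,\infty)$.

The good state has probability $2/3$. Hence $q[n]-1$ is a reflected walk with negative drift, and it has a stationary law. Equating mean service and mean arrivals gives

$$
1=\tfrac43-\Pr\{Q=1,\ Z\text{ is good}\}.
$$

Therefore $\Pr\{Q=1\}\ge1/3$ and $q^*(2/3)\le1$.

Below level $2$, the profile is $-\infty$. For $r\ge2$, the matrix (3) has eigenvalue one exactly when

$$
(1-2\sigma)e^t+(1-\sigma)e^{-t}=2-3\sigma .
$$

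The nonzero root is $\theta=\ln\frac{1-\sigma}{1-2\sigma}\le\frac{\sigma}{1-2\sigma}$. Since $\hat q^*(2/3)=2+\ln(3/2)/\theta$ and $1/\sigma\ge\sqrt{2R}$,

$$
\hat q^*(2/3)-q^*(2/3)\ge1+\Big(\frac1\sigma-2\Big)\ln\frac32\ge\sqrt{2R}\,\ln\frac32\ge\frac{\sqrt R}{2}. \qquad∎
$$

## Appendix C: Proof of Corollary 2

Let $\mu_j(r)=\Pr\{s(r,h)=j\}$. As $r\to\infty$, (7) gives

$$
\mu_0(r)=\frac\chi r\big(1+O(1/r)\big),\qquad \mu_1(r)=O(1/r),\qquad \mu_{S_{\max}}(r)\to1 .
$$

For each fixed $t>0$, we have $\Gamma_r(t)\to1-S_{\max}<0$. Hence $\theta(r)\to\infty$.

The equation for $\theta=\theta(r)$ is

$$
\mu_0e^{\theta}=1-\mu_1-\sum_{j\ge2}\mu_je^{-(j-1)\theta}.
$$

Its right side tends to one, so $e^{-\theta}=O(1/r)$. The right side is then $1+O(1/r)$, and

$$
\theta(r)=\ln(r/\chi)+O(1/r).
$$

Put $F(y)=y\ln(y/(e\chi))$. Integration gives $-\ln\rho(y)=F(y)+O(\ln y)$. For large $y$, monotonicity of $\theta$ gives

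$$
\rho(y+1)\le\hat\varepsilon(y)\le\rho(y)/\theta(y).
$$

Therefore $-\ln\hat\varepsilon(y)=F(y)+O(\ln y)$. Since $F'(y)=\ln(y/\chi)$, the error term corresponds to a bounded shift of $y$. Thus $\hat q^*(p)=y_p+O(1)$, and Corollary 1 completes the proof. ∎
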